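# Strong Convexity and the Limits of Set-Function Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elenberg, Khanna, Dimakis and Negahban analyze subset selection for a concave objective with condition number $\kappa$ through a set function, the best objective value on each support. We determine how well any algorithm can do by querying this function. With $o(\log p)$ rounds of polynomially many queries on $p$ features, the optimal approximation ratio is exactly $\kappa^{-2}$, although one gradient evaluation gives $\kappa^{-1}$. We also find the exact ratio when queries reveal the fitted coefficients. With unlimited rounds, the greedy guarantee $1-e^{-1/\kappa}$ cannot be improved by more than $O(\kappa^{-5/2})$, and Forward Stepwise selection is optimal at every output size as $\kappa\to\infty$. The lower bounds are unconditional and hold for objectives that are smooth and strongly concave on all of $\mathbb R^p$. They rest on an exact description of the set functions that such objectives generate.

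## 1 Introduction

Choosing $k$ out of $p$ features for a model leads to the problem
$$\max_{\|\beta\|_0\le k} l(\beta),$$
where $l$ is a concave objective such as a log-likelihood. Elenberg, Khanna, Dimakis and Negahban [1], extending Das and Kempe [2], approach it through the set function
$$f(S)=\max_{\operatorname{supp}(\beta)\subseteq S}l(\beta)-l(0).$$
They show that if $l$ is restricted $m$-strongly concave and $M$-smooth, then $f$ has submodularity ratio at least $1/\kappa$, where $\kappa=M/m$.

Two of their three algorithms take only $f$ as input. The Oblivious algorithm keeps the $k$ best singletons, and they prove the ratio $(3\kappa^{-2}+\kappa^{-3})/4$ for it. For Forward Stepwise selection they prove $1-e^{-1/\kappa}$. Later stochastic, distributed, parallel and local search methods use the same interface [3, 4, 5]. Following Kohavi and John [6], we call such algorithms *wrappers*.

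Strong concavity says more about $f$ than weak submodularity does, so better wrappers might exist. We show that there is very little room for them. For wrappers making polynomially many queries, our results are as follows.

- With $o(\log p)$ rounds of queries, the optimal ratio is exactly $\kappa^{-2}$ for every $\kappa>1$. The Oblivious algorithm attains it.
- If each query also returns the fitted coefficients, the optimal ratio in $o(\log p)$ rounds is exactly $\kappa^{-2}\big(\frac{\sqrt{2\kappa}+1}{\sqrt\kappa+\sqrt2}\big)^2$, which is less than $2\kappa^{-2}$.
- The bound on rounds has the right order, since $O(\log p)$ rounds suffice for the ratio $\Omega(1/\kappa)$.
- With unlimited rounds, no wrapper that sees only $f$ beats $1-e^{-1/\kappa}+O(\kappa^{-5/2})$. If it may output $t\kappa k$ features, with $t<4$, the optimal ratio tends to $16t/(4+t)^2$ as $\kappa\to\infty$.

In contrast, keeping the $k$ largest entries of $|\nabla l(0)|$ gives the ratio $1/\kappa$. Passing from $l$ to $f$ therefore loses information. It costs a parallel algorithm a full factor of $\kappa$, and it costs a sequential algorithm a positive amount for every $\kappa>1$.

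**Related Work.** The closest lower bound is that of Harshaw, Feldman, Ward and Karbasi [7], who show that $1-e^{-\gamma}$ is optimal over all $\gamma$-weakly submodular functions. Their result does not produce a concave objective, and Proposition 3 shows that it cannot carry over unchanged with $\gamma=1/\kappa$. Lin, Mirrokni and Woodruff [8], addressing a conjecture of Axiotis and Sviridenko [9], show under a Small-Set Expansion hypothesis that efficient algorithms for least squares cannot match the best $k$-sparse value with $O(k\kappa^{1-a})$ features, for any $a>0$. Their bound concerns explicit inputs and fixes an exponent. Ours concern queries and fix the constants. On the algorithmic side, Fujii [10] gives the ratio $\kappa^{-2}$ for the Oblivious algorithm, and Qian and Singer [4] obtain a ratio approaching $1-e^{-1/\kappa^4}$ in $O(\log p)$ rounds.

Several of our tools are borrowed. Theorem 1 specializes the interpolation theorem of Taylor, Hendrickx and Glineur [11] to maximizers over coordinate subspaces. Hiding a good set in a symmetric function goes back to Nemhauser and Wolsey [12] and was developed by Vondrák [13]. Revealing one layer per round is the method of Balkanski and Singer [14]. Our contribution is to realize such constructions by concave objectives with no loss in the condition number. Among the matching guarantees, Proposition 2 combines adaptive sequencing [15] with weighted majority [16], and Proposition 3 keeps the optimal coefficients fixed in the one-step bound, as is done in [17, 18].

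## 2 Preliminaries

We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean norm, and $\triangle$ for symmetric difference. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. By shifting and rescaling we take $l(0)=0$, $m=1$ and $M=\kappa>1$.

**Definition 1.** $\mathcal L_\kappa$ is the class of differentiable $l:\mathbb R^p\to\mathbb R$ with $l(0)=0$ such that, for all $x,y$,
$$-\tfrac12\|y-x\|^2\ \ge\ l(y)-l(x)-\langle\nabla l(x),y-x\rangle\ \ge\ -\tfrac\kappa2\|y-x\|^2 .$$

These functions satisfy the restricted conditions of [1] at every sparsity level, so our lower bounds apply under those conditions too.

Let $\beta^{(S)}$ be the maximizer defining $f(S)$, let $S^*$ be an optimal set of size $k$, and let $f^{OPT}=f(S^*)$. The gradient at $\beta^{(R)}$ vanishes on $R$. Maximizing the two quadratics in Definition 1 therefore gives
$$\frac1{2\kappa}\|\nabla l(\beta^{(R)})_S\|^2\ \le\ f(R\cup S)-f(R)\ \le\ \frac12\|\nabla l(\beta^{(R)})_S\|^2. \tag{1}$$
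The case $R=\emptyset$ proves the ratio $1/\kappa$ for the gradient rule above. We also use [19, Theorem 2.1.5]: a concave $L$-smooth function $G$ on $\mathbb R^p$ satisfies
$$G(y)\le G(x)+\langle\nabla G(x),y-x\rangle-\frac1{2L}\|\nabla G(y)-\nabla G(x)\|^2. \tag{2}$$

### 2.1 Wrapper Algorithms

**Definition 2.** A *score query* at $S\subseteq[p]$ returns $f(S)$. A *fit query* returns $f(S)$ and $\beta^{(S)}$. A *wrapper* is a randomized algorithm that knows $p,k,\kappa$ and accesses $l$ only through such queries. It uses $d$ *rounds* if its queries form $d$ batches, each chosen using only the answers to earlier batches.

Queried sets may have any size, and computation is free. By truncating its execution, we may assume that a wrapper respects its limits on queries, rounds and output size whatever answers it receives.

## 3 Approximation Limits

This section states the lower bounds. Proofs are in Section 5. Throughout,
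$$\theta=\kappa^{-1/2},\qquad \lambda=\frac{\theta}{2(1-\theta)} .$$
For sets $R,R'\subseteq[p]$ and vectors $z,z'\in\mathbb R^p$, define
$$C_\kappa(R,z;R',z')=\sum_{j\in R'\setminus R}z_jz'_j-\theta\sum_{j\in R\setminus R'}z_jz'_j-\lambda\|z-z'\|^2 .$$

**Theorem 1 (Set Functions of Well-Conditioned Objectives).** *Let $\mathcal R$ be a family of subsets of $[p]$ containing $\emptyset$, and let $\varphi:\mathcal R\to\mathbb R$ satisfy $\varphi(\emptyset)=0$. Some $l\in\mathcal L_\kappa$ has $f=\varphi$ on $\mathcal R$ if and only if there are vectors $z^R\in\mathbb R^p$ with*
$$\varphi(R')-\varphi(R)\le C_\kappa(R,z^R;R',z^{R'})\qquad\text{for all }R,R'\in\mathcal R. \tag{3}$$
*Given such vectors, $l$ can be chosen so that $\beta^{(R)}=\theta\sqrt{1+\sqrt\kappa}\,(z^R)_R$ for $R\in\mathcal R$, and so that every $S\subseteq[p]$ and $z\in\mathbb R^p$ satisfy*
$$f(S)\ge\min_{R\in\mathcal R}\big[\varphi(R)+C_\kappa(R,z^R;S,z)\big]. \tag{4}$$

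**Remark 1.** Up to scaling, $z^R$ holds the fitted coefficients on $R$ and the gradient off $R$. Taking every $z^R$ to be the all-ones vector shows that *every* normalized set function with marginal gains in $[\kappa^{-1/2},1]$ comes from an objective in $\mathcal L_\kappa$.

Our first lower bound is exact for every condition number. Put
$$\alpha_{\rm score}=\frac1{\kappa^2},\qquad \alpha_{\rm fit}=\frac1{\kappa^2}\left(\frac{\sqrt{2\kappa}+1}{\sqrt\kappa+\sqrt2}\right)^2 .$$

**Theorem 2 (Few Rounds).** *For every $\kappa>1$ and $\epsilon>0$ there is $B>1$ with the following property. Let $k,d,q\ge1$ and $p\ge B^dk$. Suppose a wrapper makes at most $q$ score queries in $d$ rounds and outputs a set $\widehat S$ with $|\widehat S|\le k$. Then for some $l\in\mathcal L_\kappa$, with probability at least $1-4dq\,e^{-k/(Bd)}$,*
$$f(\widehat S)\le(\alpha_{\rm score}+\epsilon)f^{OPT}.$$
*The same holds for fit queries with $\alpha_{\rm fit}$ in place of $\alpha_{\rm score}$.*

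**Remark 2.** For $k=\lfloor\sqrt p\rfloor$, the theorem covers up to $\log p/(2\log B)$ rounds and $\exp(p^{1/3})$ queries, with probability tending to one.

Next we remove the limit on rounds and allow larger outputs. The benchmark is still the best set of size $k$.

**Theorem 3 (Unlimited Rounds).** *Let $\kappa,t,\alpha$ satisfy one of the following.*

*(a) $\kappa>1$, $t=1/\kappa$, and $\alpha=\dfrac1{\kappa+(1-\theta)/4}$.*

*(b) $0<t<4$, $\kappa\ge4\left(\dfrac{4+t}{4-t}\right)^4$, and $\alpha=\dfrac{16t}{(4+t)^2}\left(1+\dfrac{8t}{(4-t)\sqrt\kappa}\right)$.*

*For every $\epsilon>0$ there is $B$ with the following property. Let $k,q\ge1$ and $p\ge Bk$. Suppose a wrapper makes at most $q$ score queries and outputs $\widehat S$ with $|\widehat S|\le t\kappa k$. Then for some $l\in\mathcal L_\kappa$, with probability at least $1-2q\,e^{-k/B}$,*
$$f(\widehat S)\le(\alpha+\epsilon)f^{OPT}.$$

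Part (a) shows that, for every $\kappa>1$, subexponentially many score queries guarantee less than one gradient does. Taking $t=1/\kappa$ in part (b) gives $\alpha=\kappa^{-1}-\frac12\kappa^{-2}+O(\kappa^{-5/2})$, which proves the following.

**Corollary 1.** *No wrapper that selects $k$ features with $e^{o(k)}$ score queries guarantees a ratio above $1-e^{-1/\kappa}+O(\kappa^{-5/2})$.*

**Remark 3.** The hard objectives are not quadratic and have exponentially long descriptions. The theorems concern the general objectives introduced in [1], and make no claim about least squares or any particular generalized linear model. They do not cover Orthogonal Matching Pursuit, which reads gradients.

## 4 Matching Guarantees

The following three guarantees for $l\in\mathcal L_\kappa$ show that the lower bounds are tight. The first half of Proposition 1 is known [10].

**Proposition 1 (One Round).** *The Oblivious algorithm has ratio $\alpha_{\rm score}$. One round of fit queries on singletons suffices for the ratio $\alpha_{\rm fit}$.*

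**Proposition 2 (Logarithmically Many Rounds).** *A wrapper using $O(\log p)$ rounds and $O(kp\log p\,\log 2\kappa)$ score queries finds at most $k$ features of value at least $f^{OPT}/(72\kappa)$, with probability at least $1-1/p$.*

Thus for each fixed $\kappa\ge144$, the worst-case number of rounds needed to beat the one-round ratios with polynomially many queries is $\Theta(\log p)$.

**Proposition 3 (Forward Stepwise).** *After $r=t\kappa k$ steps, with $t\le4$, Forward Stepwise selection has value at least $\frac{16t}{(4+t)^2}f^{OPT}$.*

This matches Theorem 3(b) as $\kappa\to\infty$. In particular, a wrapper making polynomially many score queries needs $(4-o(1))\kappa k$ features to be sure of reaching $f^{OPT}$.

## 5 Theorem Proofs

The quantity $C_\kappa$ is a sum over coordinates. A coordinate in $R'\setminus R$ contributes $E(z_j,z_j')$, one in $R\setminus R'$ contributes $-F(z_j,z_j')$, and any other contributes $-\lambda(z_j-z_j')^2$. Here $E$ and $F$ are the symmetric functions
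$$E(v,u)=uv-\lambda(u-v)^2=\lambda\,(2uv/\theta-u^2-v^2),$$
$$F(v,u)=\theta uv+\lambda(u-v)^2=\lambda\,(u^2+v^2-2\theta uv).$$
Direct expansion gives
$$E(v,\theta v)=F(v,\theta v)=\frac{\theta(1+\theta)}2v^2,\qquad E(v,v/\theta)=\frac{1+\theta}{2\theta}v^2, \tag{5}$$
$$E(v,u')-F(v,u)+\lambda(u-u')^2=2\lambda\,(u'-\theta v)(v/\theta-u). \tag{6}$$
The difference $E(v,u)-F(1,u)$ is maximized over $u$ at $u=(\theta+v/\theta)/2$, and
$$\max_u\,[E(v,u)-F(1,u)]=\frac{\lambda}{2\theta^2}\big[(1+\sqrt2\theta)v-\theta(\sqrt2+\theta)\big]\big[(1-\sqrt2\theta)v+\theta(\sqrt2-\theta)\big]. \tag{7}$$
The second bracket is positive at $v=0$ and $v=1$, hence on $[0,1]$. The first vanishes at
$$v_*=\frac{\theta(\sqrt2+\theta)}{1+\sqrt2\theta}\in(\theta,1).$$
Note that $\alpha_{\rm fit}=\theta^2v_*^2$.

### 5.1 Proof of Theorem 1

Let $L=\kappa-1$ and $\sigma=\sqrt{2L\lambda}=\sqrt{1+\sqrt\kappa}$. To a pair $(R,z)$ associate the vectors
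$$x=\theta\sigma z_R,\qquad g=\sigma z_{[p]\setminus R},\qquad w=x+g.$$
Checking the four types of coordinate shows that
$$C_\kappa(R,z;R',z')=\langle g,x'-x\rangle-\frac12\|x'-x\|^2-\frac1{2L}\|w'-w\|^2. \tag{8}$$

For necessity, choose $z^R$ so that $x=\beta^{(R)}$ and $g=\nabla l(\beta^{(R)})$. This is possible because the gradient vanishes on $R$. The function $l+\frac12\|\cdot\|^2$ is concave and $L$-smooth, and by (8), inequality (2) for this function is exactly (3).

For sufficiency, let $x^R,g^R,w^R$ be associated with $(R,z^R)$. Define
$$A_R(y)=\varphi(R)+\tfrac12\|x^R\|^2+\langle w^R,y-x^R\rangle,$$
$$G(x)=\max_y\Big\{\min_{R\in\mathcal R}\Big[A_R(y)-\frac{\|w^R\|^2}{2L}\Big]-\frac L2\|y-x\|^2\Big\},\qquad l(x)=G(x)-\tfrac12\|x\|^2.$$
As the Moreau envelope of a concave function, $G$ is concave and $L$-smooth. So $l$ satisfies the inequalities of Definition 1.

Keeping one term of the minimum gives $G\le A_R$. For $x$ supported on $R\in\mathcal R$, this reads
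$$l(x)\le\varphi(R)-\tfrac12\|x-x^R\|^2. \tag{9}$$
Now let $x,g,w$ be associated with any pair $(S,z)$. Choosing $y=x+w/L$ and using (8),
$$l(x)\ge\min_R\Big[A_R(x)-\frac{\|w-w^R\|^2}{2L}\Big]-\frac12\|x\|^2=\min_R\big[\varphi(R)+C_\kappa(R,z^R;S,z)\big].$$
This proves (4). Together with (3) it also gives $l(x^R)\ge\varphi(R)$ for $R\in\mathcal R$. By (9), $x^R$ is the maximizer on $R$ and has value $\varphi(R)$. In particular $l(0)=0$. ∎

### 5.2 Proof of Theorem 2

We begin with two lemmas that are also used for Theorem 3. The first says that a small error in (3) can be paid for by a small increase in the condition number.

**Lemma 1.** *For $\bar\kappa>\kappa$ and $\zeta>0$ there are $\eta,\sigma'>0$, depending only on these three numbers, with the following property. Let $\mathcal R,\varphi$ be as in Theorem 1, let $P\subseteq[p]$, and let the vectors $z^R$ and $z^*$ have all entries at least $\zeta$. Suppose*
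$$\varphi(R')-\varphi(R)\le C_\kappa(R,z^R;R',z^{R'})+\eta|R\triangle R'|\qquad\text{for all }R,R'\in\mathcal R. \tag{10}$$
*Then some $l\in\mathcal L_{\bar\kappa}$ has $f(R)=\varphi(R)$ and $\beta^{(R)}=\sigma'(z^R)_R$ for $R\in\mathcal R$, and*
$$f(P)\ge\min_{R\in\mathcal R}\big[\varphi(R)+C_\kappa(R,z^R;P,z^*)+\eta|R\triangle P|\big]. \tag{11}$$

*Proof.* Choose $\xi\in(0,1)$ with $\bar\kappa^{-1/2}=\theta(1-\xi)/(1+\xi)$, and multiply all vectors by $\sqrt{1+\xi}$. In terms of the original vectors, the three coefficients $1,\theta,\lambda$ of $C_\kappa$ are replaced in $C_{\bar\kappa}$ by $1+\xi$, $\theta(1-\xi)$, and a number at most $\lambda$. The value therefore increases by at least $\xi\theta\zeta^2|R\triangle R'|$. Take $\eta=\xi\theta\zeta^2$ and apply Theorem 1 with $\bar\kappa$. ∎

**Lemma 2.** *Let $0<\delta\le1$ and $s>0$. Split a fixed set uniformly at random into parts $A,A'$ of given sizes with $|A'|\le\delta|A|/4$. For every fixed $R$,*
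$$\Pr\big[\,|R\cap A'|>s+\delta|R\cap A|\,\big]\le e^{-s/2}.$$

*Proof.* Let $n=|R\cap(A\cup A')|$ and $Y=|R\cap A'|$. The event implies $Y>(s+\delta n)/2$. Any $i$ given elements all lie in $A'$ with probability at most $(\delta/4)^i$. Hence $\mathbb E e^Y\le(1+(e-1)\delta/4)^n\le e^{\delta n/2}$, and Markov's inequality finishes the proof. ∎

Both ratios in Theorem 2 are continuous in $\kappa$. It therefore suffices to construct objectives in $\mathcal L_{\bar\kappa}$ for an arbitrary fixed $\bar\kappa>\kappa$. We take $\delta>0$ small in terms of $\kappa,\bar\kappa,\epsilon$. Constants in $O(\cdot)$ depend only on $\kappa$.

**Parameters.** We use positive numbers $v,u,U$ such that
$$\theta v\le u\le v/\theta,\qquad F(1,U)\le\mu\le E(1,U),\qquad\text{where }\mu=E(v,u). \tag{12}$$
For score queries take $(v,u,U)=(\theta,1,\theta)$. Then (12) follows from (5).

For fit queries take $v=v_*$ and $u=U=(\theta+v_*/\theta)/2$. Then $\theta\le u\le v/\theta\le1/\theta$. Equation (7) gives $\mu=F(1,U)$, and (6) gives $F(1,U)\le E(1,U)$. So (12) holds again.

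In both cases the ratio we must establish is $\theta^2v^2$.

**Construction.** Let $N=\lceil4/\delta\rceil$ and $B=2N^2$. Partition $[p]$ uniformly at random into layers $D_1,\dots,D_{d+2}$ with $|D_i|=kN^{d+2-i}$ for $i\ge2$. Since $p\ge B^dk$, we have $|D_1|\ge N|D_2|$. The last layer $P=D_{d+2}$ has size $k$ and is the planted set.

For a set $R$, let $n_i=|R\cap D_i|$ and $h=n_{d+2}$. Define capacities
$$c_1=s:=\frac{\delta k}{d+1},\qquad c_{i+1}=s+\delta n_i\quad(1\le i\le d+1),$$
and let $\mathcal R=\{R:h\le c_{d+2}\}$. For $i\le d+1$ put
$$u_i=\theta v+(u-\theta v)\min\{1,c_i/n_i\},$$
with $u_i=u$ when $n_i=0$. Let $z^R$ equal $u_i$ on $D_i\cap R$ and $v$ on $D_i\setminus R$. Let it equal $U$ on $P\cap R$ and $1$ on $P\setminus R$. Finally, set
$$\varphi(R)=\sum_{i=1}^{d+1}n_iE(v,u_i)+h\mu .$$
Every feature is thus worth $\mu$ until its layer exceeds its capacity.

**The objective exists.** Take $R,R'\in\mathcal R$, and mark the quantities of $R'$ with primes. We bound
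$$C_\kappa(R,z^R;R',z^{R'})-\varphi(R')+\varphi(R)$$
from below, layer by layer. By (12), the contribution of $P$ is nonnegative. For $i\le d+1$, let $o_i=|R\cap R'\cap D_i|$. The contribution of $D_i$ is
$$n_i\big[E(v,u_i)-F(v,u_i)\big]-o_i\big[E(v,u_i')-F(v,u_i)+\lambda(u_i-u_i')^2\big].$$
By (6) this equals $2\lambda(v/\theta-u_i)\big[n_i(u_i-\theta v)-o_i(u_i'-\theta v)\big]$. Since $o_i\le\min\{n_i,n_i'\}$, it is at least
$$2\lambda(v/\theta-u_i)(u-\theta v)\big[\min\{n_i,c_i\}-\min\{o_i,c_i'\}\big]\ \ge\ -O(|c_i-c_i'|).$$
Moreover $\sum_i|c_i-c_i'|\le\delta|R\triangle R'|$. All entries of the vectors are at least $\theta^2$, so (10) holds with $\zeta=\theta^2$ once $\delta$ is small. We apply Lemma 1 with $z^*$ equal to $1/\theta$ on $P$ and $v$ elsewhere.

**The planted set is good.** Consider $\varphi(R)+C_\kappa(R,z^R;P,z^*)$. Layer $i\le d+1$ contributes $n_i[E(v,u_i)-F(v,u_i)]$, which is nonnegative by (6). The set $P$ contributes at least $kE(1,1/\theta)-O(h)$. Since $h\le\delta k+\delta|R\triangle P|$, inequality (11) gives, for small $\delta$,
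$$f^{OPT}\ge f(P)\ge\frac{1+\theta}{2\theta}k-O(\delta k). \tag{13}$$

**Small sets in $\mathcal R$ are poor.** Let $R\in\mathcal R$ with $|R|\le k$. Then $\sum_{i=1}^{d+2}c_i\le3\delta k$. Also $n_i(u_i-\theta v)\le uc_i$, $h\le c_{d+2}$, and $E(v,\cdot)$ is $O(1)$-Lipschitz on $[\theta v,u]$. Therefore
$$f(R)\le kE(v,\theta v)+O(\delta k)=\frac{\theta(1+\theta)v^2}{2}k+O(\delta k).$$
Comparing with (13), for small $\delta$,
$$f(R)\le(\theta^2v^2+\epsilon)f^{OPT}. \tag{14}$$

**The output lies in $\mathcal R$.** Call $R$ *thin after $i$* if $n_j\le c_j$ for all $j>i$. For $i\le d+1$, such a set lies in $\mathcal R$ and satisfies
$$f(R)=\sum_{j\le i}n_jE(v,u_j)+\mu\,\big|R\setminus(D_1\cup\dots\cup D_i)\big|.$$
In the fit case $u=U$, so the fitted coefficients on $R\setminus(D_1\cup\dots\cup D_i)$ all equal $\sigma'u$. In both cases the answer to the query is given by a formula involving only $R$ and $D_1,\dots,D_i$.

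Fix the wrapper's random bits. Consider a simulated run in which every query of round $i$ is answered by this formula, whether or not it is thin. Treat the output as a set of round $d+1$. The sets of round $i$ then depend only on $D_1,\dots,D_{i-1}$.

For $i\le j\le d+1$, condition on these layers and on $D_j\cup D_{j+1}$. By Lemma 2, a given set of round $i$ has $n_{j+1}>c_{j+1}$ with probability at most $e^{-s/2}$. So, except with probability
$$(q+1)(d+1)e^{-s/2}\le4dq\,e^{-k/(Bd)},$$
every set of every round $i$ is thin after $i$. In that event the real and simulated runs coincide, by induction on the rounds. The output then lies in $\mathcal R$ and satisfies (14). Averaging over the random bits and fixing a suitable partition proves the theorem. ∎

### 5.3 Proof of Theorem 3

Both parts follow from one family of instances.

**Lemma 3.** *Let $t,c,X>0$ satisfy $4c<\kappa-1$ and $(1+ct)^2<\sqrt\kappa$. Put $g(\tau)=1/(1+c\min\{\tau,t\})$, and suppose that*
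$$W=\min_{0\le\tau\le t}\Big[\tau g(\tau)-\theta\tau+g(\tau)^2-\frac\kappa{\kappa-1}\big(g(\tau)-X\big)^2\Big]$$
*is positive. Then the conclusion of Theorem 3 holds with $\alpha=\dfrac{t}{(1+ct)W}$.*

*Proof.* For fixed $t,c,X$, the hypotheses are open conditions on $\kappa$, and $W$ is continuous in $\kappa$. It therefore suffices to fix an arbitrary $\bar\kappa>\kappa$ and prove the bound $(\bar\kappa/\kappa)\alpha+\epsilon$ over $\mathcal L_{\bar\kappa}$, for outputs of size at most $t\bar\kappa k$. Again $\delta$ is small. Constants in $O(\cdot)$ depend only on $\kappa,t,c,X$.

**Construction.** Let $K=\kappa k$ and
$$\Phi(n)=K\int_0^{n/K}g(\tau)^2\,d\tau .$$
This function is concave, its slopes lie in $[\theta,1]$, and $\Phi(\tau K)=K\tau g(\tau)$ for $\tau\le t$.

Let $B=1+4/\delta$, and let $P$ be a uniformly random set of size $k$. For a set $R$ write $n=|R|$ and $h=|R\cap P|$. Define
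$$\mathcal R=\{R:h\le\delta k+\delta(n-h)\},\qquad\varphi(R)=\Phi(n).$$
Let $V=\sqrt{2/(\theta(1+\theta))}$, so that $\lambda V^2=\kappa/(\kappa-1)$. Let $z^R$ equal $1$ off $P$, $Vg(n/K)$ on $P\setminus R$, and $\theta Vg(n/K)$ on $P\cap R$. Let $z^*$ equal $1$ off $P$ and $VX/\theta$ on $P$. All entries are at least $\zeta=\min\{\theta^2,X\}$.

**The objective exists.** Take $R,R'\in\mathcal R$. Write $g_0=g(n/K)$, $g_1=g(n'/K)$ and $\Delta=|g_0-g_1|$. Then $\Delta\le\min\{1,c|n-n'|/K\}$, and $\Delta=0$ unless $\min\{n,n'\}\le tK$. Since
$$h+h'\le2\delta k+2\delta\min\{n,n'\}+\delta|n-n'|,$$
it follows that
$$(h+h')\Delta\le O(\delta)\,|R\triangle R'|. \tag{15}$$

Let $a=|(R'\setminus R)\setminus P|$ and $b=|(R\setminus R')\setminus P|$. The contributions to $C_\kappa(R,z^R;R',z^{R'})$ are as follows.

- The coordinates outside $P$ contribute $a-\theta b$.
- Those in $P\setminus(R\cup R')$ contribute at least $-k\lambda V^2\Delta^2=-K\Delta^2/(\kappa-1)$.
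- Those in $P\cap(R\cup R')$ would contribute $(h'-h)g_0^2$ if $g_1$ were equal to $g_0$, by (5). Their true contribution differs from this by $O((h+h')\Delta)$.

Let $\mu$ be the slope of the chord of $\Phi$ between $n$ and $n'$, or $g_0^2$ if $n=n'$. Then $|\mu-g_0^2|\le2\Delta$ and $\Phi(n')-\Phi(n)=(a-b+h'-h)\mu$. With $\omega=\min\{1-\mu,\mu-\theta\}\ge0$, the three bounds and (15) give
$$C_\kappa(R,z^R;R',z^{R'})-\Phi(n')+\Phi(n)\ \ge\ (a+b)\,\omega-\frac{K\Delta^2}{\kappa-1}-O(\delta)|R\triangle R'|. \tag{16}$$

Let $g_-\le g_+$ be the values $g_0,g_1$ in order. The derivative satisfies $|\dot g|\le cg^2\le c$. Almost everywhere between $n/K$ and $n'/K$ we therefore have
$$1-g^2\ge(g_+-g)\,|\dot g|/c,\qquad g^2-\theta\ge g^2-g_-^2\ge(g-g_-)\,|\dot g|/c .$$
Integrating both inequalities gives $|n-n'|\,\omega\ge K\Delta^2/(2c)$.

If $a+b\ge|n-n'|/2$, then $(a+b)\omega\ge K\Delta^2/(4c)\ge K\Delta^2/(\kappa-1)$. Otherwise $|n-n'|\le2(h+h')$, so $K\Delta^2\le2c(h+h')\Delta$, which is controlled by (15). In either case the right side of (16) is at least $-O(\delta)|R\triangle R'|$. Hence Lemma 1 applies for small $\delta$.

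**The planted set is good.** In $C_\kappa(R,z^R;P,z^*)$, each element of $R\setminus P$ contributes $-\theta$ and each element of $R\cap P$ contributes $O(1)$ in absolute value. Each element of $P\setminus R$ contributes
$$E(Vg_0,VX/\theta)=\kappa\Big[g_0^2-\frac{\kappa}{\kappa-1}(g_0-X)^2\Big].$$
Thus $\Phi(n)+C_\kappa(R,z^R;P,z^*)\ge KW-O(h)$ when $n\le tK$. The same holds for $n>tK$, because there $g_0$ is constant and $\Phi(n)-\theta n$ is nondecreasing. Since $h\le\delta k+\delta|R\triangle P|$, inequality (11) gives
$$f^{OPT}\ge KW-O(\delta k).$$

**The output is poor.** Fix the wrapper's random bits and simulate it with the answers $\Phi(|R|)$. This run does not depend on $P$. By Lemma 2, all its queries and its output lie in $\mathcal R$ except with probability $(q+1)e^{-\delta k/2}\le2q\,e^{-k/B}$. In that event it coincides with the real run, and concavity of $\Phi$ gives
$$f(\widehat S)\le\Phi(t\bar\kappa k)\le\frac{\bar\kappa}{\kappa}\cdot\frac{Kt}{1+ct}.$$
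Take $\delta$ small, average over the random bits, and fix a suitable $P$. ∎

*Part (a).* Take $X=1$ and $c=(1-\theta)/4$. Then $4c<\kappa-1$ and $(1+ct)^{-2}\ge1-2c>\theta$. Using $1-g=c\tau g$, the expression minimized in $W$ equals
$$1+\tau\Big[(1-2c)g-\theta-\frac{c^2\tau g^2}{\kappa-1}\Big]\ \ge\ 1+\tau\,[1-3c-\theta-c]=1 .$$
Lemma 3 gives the ratio $t/(1+ct)=1/(\kappa+c)$.

*Part (b).* Take $c=2/(4-t)$ and $X=1/(2c)=1-t/4$. With $w=(4+t)/(4-t)$ we have $1+ct=w$ and $4c=1+w$. So $\kappa\ge4w^4$ implies the two inequalities required by Lemma 3.

On $[0,t]$ we have $\tau g+2Xg=2X$ and $|g-X|\le t/4$. Therefore
$$W\ge1-\frac{t^2}{16}-\theta t-\frac{t^2}{16(\kappa-1)}\ge\Big(1-\frac{t^2}{16}\Big)(1-\xi),\qquad \xi=\frac{5\theta t}{4-t},$$
where we used $t/(\kappa-1)\le4\theta$. Since $\theta\le1/(2w^2)$ and $8t(4-t)\le(4+t)^2$, we have $\xi\le5/16$. Thus $W>0$, and Lemma 3 gives a ratio of at most
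$$\frac{16t}{(4+t)^2}\cdot\frac1{1-\xi}\le\frac{16t}{(4+t)^2}\Big(1+\frac{8\theta t}{4-t}\Big).$$
This proves Theorem 3. ∎

### 5.4 Proof of Proposition 1

Let $v_j=|\nabla l(0)_j|/\sigma$, with $\sigma$ as in Section 5.1. Suppose we can compute numbers $\hat v_j\in[\nu v_j,v_j]$, and let $S$ index the $k$ largest. By (1),
$$f(S)\ge\frac{\sigma^2}{2\kappa}\sum_{j\in S}\hat v_j^2\ge\frac{\sigma^2}{2\kappa}\sum_{j\in S^*}\hat v_j^2\ge\frac{\nu^2}{\kappa}f^{OPT}.$$
For the Oblivious algorithm take $\hat v_j=\sqrt{2f(\{j\})}/\sigma$. Then (1) gives $\nu=\theta$.

With fit queries, let $u_j=|\beta^{(\{j\})}_j|/(\theta\sigma)$, and let $\hat v_j$ be the least $v\ge0$ with $E(v,u_j)\ge f(\{j\})$. The fitted coefficient and $\nabla l(0)_j$ have the same sign. The necessity argument of Section 5.1, applied to $\emptyset$ and $\{j\}$ in both orders, therefore gives
$$F(v_j,u_j)\le f(\{j\})\le E(v_j,u_j).$$
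Hence $\hat v_j\le v_j$ and $E(\hat v_j,u_j)\ge F(v_j,u_j)$. By homogeneity and (7), $\hat v_j\ge v_*v_j$. So we may take $\nu=v_*$. ∎

### 5.5 Proof of Proposition 2

Assume $f^{OPT}>0$ and let $d=\lfloor9\ln p\rfloor+1$. If $k\le8\ln(pd)$, run Forward Stepwise selection. It uses $k=O(\log p)$ rounds and has ratio at least $1/(2\kappa)$ by Proposition 3.

Otherwise, query the singletons. By (1), the sum of the $k$ largest values is within a factor $\kappa$ of $f^{OPT}$. We can thus try $O(\log2\kappa)$ thresholds in parallel and keep the best result, with one threshold satisfying
$$\frac{f^{OPT}}{18\kappa k}\le\tau\le\frac{f^{OPT}}{9\kappa k}.$$

Give each feature weight $1$, and repeat the following round $d$ times.

1. Draw $j_1,\dots,j_k$ independently in proportion to the weights. Query every prefix $R_i=\{j_1,\dots,j_i\}$ and every set $R_i\cup\{j\}$.
2. If $f(R_k)\ge\tau k/4$, return $R_k$.
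3. Let $A_i=\{j:f(R_i\cup\{j\})-f(R_i)<\tau\}$. If some $A_i$ with $0\le i<k$ carries at least half of the total weight, halve the weights on one such set.

A returned set has value at least $f^{OPT}/(72\kappa)$.

Let $Y_i$ indicate that either $A_{i-1}$ carries at least half the weight or $j_i\notin A_{i-1}$. Given the past, $Y_i=1$ with probability at least $1/2$. A round that neither returns nor halves has $\sum_iY_i<k/4$. By the Azuma–Hoeffding inequality this has probability at most $e^{-k/8}\le1/(pd)$. It remains to show that $d$ halvings are impossible.

Suppose $A_i$ is halved. By (1), $|\nabla l(\beta^{(R_i)})_j|^2\le2\kappa\tau$ for $j\in A_i$. By (2) with $x=\beta^{(R_i)}$ and $y=0$,
$$\|\nabla l(0)-\nabla l(\beta^{(R_i)})\|^2\le2\kappa f(R_i)\le\kappa\tau k/2 .$$
The triangle inequality and (1) now give
$$\|\nabla l(0)_{A_i\cap S^*}\|^2\le\tfrac92\kappa\tau k\le\tfrac12f^{OPT}\le\tfrac14\|\nabla l(0)_{S^*}\|^2 .$$
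Summing over $d$ halvings shows that some feature of $S^*$ is halved at most $d/4$ times. The total weight is then at most $p(3/4)^d$. So $2^{-d/4}\le p(3/4)^d$, which is false for $d>9\ln p$. ∎

### 5.6 Proof of Proposition 3

Let $S_i$ be the set after $i$ steps, $\Delta_i=f^{OPT}-f(S_i)$, and $\mu_i=\Delta_i-\Delta_{i+1}$ for $0\le i<r$. We may assume $\Delta_r>0$.

By (1), every entry of $\nabla l(\beta^{(S_i)})$ has magnitude at most $\sqrt{2\kappa\mu_i}$. Put $a_j=|\beta^{(S^*)}_j|/\sqrt{2\kappa}$. Strong concavity gives
$$\Delta_i\le H(\sqrt{\mu_i}),\qquad\text{where } H(y)=\kappa\sum_{j\in S^*}(2a_jy-a_j^2)_+ .$$
In particular $y_0=\min_i\sqrt{\mu_i}$ is positive. Let $y_1=y_0\sqrt{\Delta_0/\Delta_r}$.

For $y\ge y_0$, consider the first $i$ with $\sqrt{\mu_i}\le y$. All gains from that step on sum to $\Delta_i-\Delta_r$, so
$$\sum_{i:\sqrt{\mu_i}\le y}\mu_i\le H(y)-\Delta_r .$$
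Each step also satisfies
$$1\le\frac{\mu_i}{y_1^2}+\int_{y_0}^{y_1}\mu_i\,\mathbf 1\{\sqrt{\mu_i}\le y\}\,\frac{2\,dy}{y^3}.$$
Summing over $i$ and using $\Delta_0/y_1^2=\Delta_r/y_0^2$ gives $r\le\int_{y_0}^{y_1}2H(y)y^{-3}\,dy$.

Consider the term $j$ of $H$, and let $b=\max\{y_0,a_j/2\}$. Its contribution to the integral is zero if $b\ge y_1$. Otherwise it is $\kappa$ times
$$4a_j\Big(\frac1b-\frac1{y_1}\Big)-a_j^2\Big(\frac1{b^2}-\frac1{y_1^2}\Big)\le4\,\frac{y_1-b}{y_1+b}\le4\,\frac{y_1-y_0}{y_1+y_0}.$$
Hence $t\le4(y_1-y_0)/(y_1+y_0)$. This rearranges to $\Delta_r/\Delta_0\le\big(\frac{4-t}{4+t}\big)^2$, which is the claim. ∎

## 6 Conclusions

Each of the two set-function algorithms analyzed in [1] is optimal in its class. The Oblivious algorithm is exactly optimal among wrappers with $o(\log p)$ rounds of score queries. Forward Stepwise selection is optimal as $\kappa\to\infty$ among wrappers with any number of rounds. Larger improvements require more information about the objective, or more assumptions on it.

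Two questions remain open. One is the exact ratio for unlimited rounds at a fixed $\kappa$, which we have determined up to $O(\kappa^{-5/2})$ for $k$ features. The other is whether fit queries with unlimited rounds can reach $1/\kappa$.
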